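# k-means++: The Logarithm Is Paid for Few Values of k

Claude

*Autonomous unpublished manuscript*

## Abstract

Arthur and Vassilvitskii proved that k-means++ is $O(\log k)$-competitive in expectation, and its worst-case ratio is now known to be $2\ln k+O(1)$. We show that no data set is hard for many values of $k$. For every data set and every $K$, the expected ratio of the unmodified algorithm, averaged over $k\le K$, is bounded by an absolute constant. More precisely, the $j$-th largest of these $K$ ratios is at most $2\ln(K/j)$ plus lower-order terms, and this is tight, including the factor 2. The proof replaces $k$ in the classical guarantee by a smaller quantity that can be read off the sequence of optimal costs.

## 1 Introduction

The k-means problem asks for $k$ centers that minimize the total squared distance from a set of data points to their nearest centers. It is usually attacked by running Lloyd's method from the k-means++ seeding of Arthur and Vassilvitskii [2]. This seeding draws centers one at a time, favoring each point in proportion to its current cost.

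Write $\phi_k$ for the cost after $k$ draws, $\mathrm{OPT}_k$ for the optimal cost with $k$ centers, and
$$\rho_k=E[\phi_k]/\mathrm{OPT}_k .$$
The main theorem of [2] is that $\rho_k\le 8(\ln k+2)$. Reddy [12] recently found the exact worst case of $\rho_k$, which lies between $2\ln k+2$ and $2\ln k+4$. No better bound can be given in terms of $k$ alone.

However, the examples behind these lower bounds are built for one particular $k$. The algorithm uses $k$ only to decide when to stop, so a data set has a whole sequence of ratios $\rho_1,\rho_2,\dots$. The worst-case theorem allows all of them to be logarithmic. We prove that most of them are constant.

**Theorem 1.1.** *For any data set with more than $K$ distinct points and any $1\le j\le K$, the $j$-th largest of $\rho_1,\dots,\rho_K$ is at most*
$$2\ln\frac Kj+10\ln\ln\frac{3K}{j}+O(1).$$
*Moreover, $\frac1K\sum_{k=1}^K\rho_k<93$.*

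Thus k-means++ is $O(\log(2/\epsilon))$-competitive in expectation for all but an $\epsilon$ fraction of the values $k\le K$, with no assumption on the data. The leading term is optimal: whenever $K\ge 20j$, the $j$-th largest ratio can reach $2\ln(K/j)-2\ln\ln(K/j)-3$.

The proof also identifies good values of $k$. We define an *effective number of clusters* $\kappa_k\le k$ from $\mathrm{OPT}_1,\dots,\mathrm{OPT}_k$, and show that $\rho_k$ is at most $2\ln\kappa_k$ plus lower-order terms. One consequence is
$$\rho_k=O\!\left(1+\log\frac{\mathrm{OPT}_{\lfloor k/2\rfloor}}{\mathrm{OPT}_k}\right).$$
Another is that $\rho_k=O(1)$ if every added center at least halves the optimal cost.

Our improvement is asymptotic. We have not optimized the additive constants, and for the single worst value of $k$ Reddy's bound remains the best possible.

### 1.1 Related work

Makarychev, Reddy and Shan [10] lowered the bound of [2] to $5(\ln k+2)$. Reddy [12] showed that the worst case equals $2H_{k-1}+2$ for $k\ge19$, where $H_i$ is the $i$-th harmonic number, and determined it for smaller $k$ as well. Kaplan and Naori [8] give further bounds for k-means++ and tight bounds for its k-median analogue. Brunsch and Röglin [3] showed that a logarithmic ratio can occur with high probability.

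Constant ratios are known under a separation condition [11], after additional local search [4, 9], and with extra centers [1, 10, 14]. The last line of work gives $E[\phi_k]=O(\log(2k/i))\cdot\mathrm{OPT}_{k-i}$. This helps when the optimal cost changes slowly near $k$. When it decays geometrically, the resulting bound on $\rho_k$ is still of order $\log k$ for every $k$.

The closest result we know of, which we quote from memory, is due to Rozhoň [13]. He fixes the data, draws $k$ uniformly from $\{K,\dots,2K-1\}$, and proves that k-means++ is $O(1)$-competitive with constant probability. The idea of varying $k$ on a fixed data set is his. A constant-probability bound does not control the expectation: in the example of [2], the entire logarithm comes from events of vanishing probability. Theorem 1.1 gives a constant expected ratio in his model, and determines the exponential rate at which large ratios become rare. In a similar spirit, Dereziński, Khanna and Mahoney [6] bound the approximation factor for column subset selection in terms of the decay of the spectrum.

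Our proof borrows three tools.

- Charging each wasted center the average cost of an uncovered cluster goes back to [2] and to Dasgupta [5].
- The supermartingale treatment of covered clusters is from [10].
- The factor 2 comes from Reddy's observation [12] that a second center near the middle of a cluster repairs a poor first one. Lemmas 3.2 and 3.3 adapt his argument.

The new steps are to cap the charge, to control the excess over the cap by comparing two optimal clusterings of different sizes, and to count the values of $k$ for which the resulting bound is large.

## 2 Preliminaries

Let $\mathcal X\subset\mathbb R^d$ be a finite data set. We consider only values of $k$ below the number of distinct points, so $\mathrm{OPT}_k>0$. For a nonempty $P\subseteq\mathcal X$, let $\omega(P)=\min_c\sum_{x\in P}\|x-c\|^2$. An optimal $k$-clustering partitions $\mathcal X$ into $k$ nonempty clusters $A$ with $\sum_A\omega(A)=\mathrm{OPT}_k$.

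### 2.1 The k-means++ algorithm

The first center $c_1$ is uniform in $\mathcal X$. Given $c_1,\dots,c_t$, let $D(x)$ be the distance from $x$ to the nearest of them, and put $\phi_t(P)=\sum_{x\in P}D(x)^2$ and $\phi_t=\phi_t(\mathcal X)$. The next center is $x$ with probability $D(x)^2/\phi_t$. Each $\phi_t(P)$ is nonincreasing in $t$, and $\phi_t\ge\mathrm{OPT}_t$. Lloyd's iterations never raise the cost, so our upper bounds also hold after them.

We use the following known facts.

**Lemma 2.1.** *Let $P\subseteq\mathcal X$ be nonempty.*

1. *If $x$ is uniform in $P$, then $E\big[\sum_{y\in P}\|x-y\|^2\big]=2\omega(P)$* [2, Lemma 3.1].
2. *If a center drawn from $P$ with probabilities proportional to $D^2$ is added to an arbitrary set of centers, the expected new cost of $P$ is at most $5\omega(P)$* [10, Lemma 4.1].

### 2.2 The effective number of clusters

For $k\le4$ put $\kappa_k=1$. For $k\ge5$ write $a_u=\mathrm{OPT}_{k-u}$ and define
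$$g=\min_{4\le u<k}\frac{a_u}{u},\qquad \Delta=\max\Big(1,\frac{a_0}{g}\Big),\qquad m=\max_{4\le u<k}\frac{u^2g}{a_u},\qquad \kappa_k=\frac m\Delta .$$
Informally, $g$ is the cost of giving up one center. About $\Delta$ centers can be given up before this cost matters, and $m$ measures how long $a_u$ keeps growing only linearly in $u$.

If $u$ attains $g$, then $m\ge u=a_u/g\ge\max(4,\Delta)$. Also $m<k$, because $g\le a_u/u$ for every $u$ in the range. Hence
$$1\le\kappa_k\le k,\qquad\text{and}\qquad \kappa_k\le\frac ki\cdot\frac{\mathrm{OPT}_{k-i}}{\mathrm{OPT}_k}\quad(4\le i<k).$$
If $\mathrm{OPT}_t\ge2\,\mathrm{OPT}_{t+1}$ for all $t<k$, then $\kappa_k\le\max_{u\ge4}u^22^{4-u}/4=4$. Together with Theorem 3.1 below, these observations give the two consequences stated in the introduction.

## 3 k-means++ is O(1)-competitive for most k

We first prove a bound for each individual $k$, and then show that it is usually small.

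**Theorem 3.1.** *For every data set, $\rho_k\le 2\ln\kappa_k+8\ln(\ln\kappa_k+30)+47$.*

For $k\le4$ this follows from the bound $8(\ln k+2)$ of [2]. So fix $k\ge5$ and an optimal $k$-clustering. A cluster is *covered* once it contains a center. Let $M_A$ count the centers among $c_1,\dots,c_k$ that fall in cluster $A$ after it is covered. There are as many draws as clusters, so exactly $\sum_AM_A$ clusters end up uncovered.

For Lemmas 3.1–3.4, fix a cluster $A$ and a cap $z>0$, and write $\omega=\omega(A)$. Call a cluster *live* if it is uncovered and different from $A$. Let $L_t$ be the average cost of the live clusters after $t$ draws, or $0$ if there are none. Define the *capped price* $W_t=\min(L_t,z)$ and the deterministic quantities
$$\delta_t=\min\Big(\frac1{\max(1,k-t-1)},\ \frac z{\mathrm{OPT}_t}\Big),\qquad S(z)=\sum_{t=1}^{k-1}\delta_t .$$
Without the cap, $S$ would be essentially the harmonic sum of the classical analysis. The cap shrinks the terms for which $\mathrm{OPT}_t$ is large.

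**Lemma 3.1.** *Let $1\le t<k$ and condition on the first $t$ centers.*

1. *$W_t/\phi_t\le\delta_t$.*
2. *$W_{t+1}\le2W_t$ always, and $W_{t+1}\le W_t$ if $c_{t+1}\in A$.*
3. *$E[\max(W_{t+1},W_t/2)]\le W_t$ and $E[W_{t+1}^2]\le W_t^2$. Both bounds also hold conditioned on $c_{t+1}\notin A$.*

*In particular, $W_t$ and $W_t^2$ are supermartingales.*

*Proof.* Let $u$ be the number of live clusters. Part 1 follows from $u\ge k-t-1$, $uL_t\le\phi_t$ and $\phi_t\ge\mathrm{OPT}_t$.

The maps $\min(\cdot,z)$ and $\min(\cdot,z^2)$ are concave and nondecreasing, so it suffices to prove parts 2 and 3 for $L$. A draw outside the live clusters cannot increase $L$. We may therefore condition on drawing from a live cluster. If $u=1$, then $L_{t+1}=0$.

Otherwise, let $p_i$ be the share of the $i$-th live cluster in the total live cost. That cluster is drawn with probability $p_i$, and then
$$L_{t+1}\le\xi_iL_t,\qquad \xi_i=\frac{u(1-p_i)}{u-1}\le2 .$$
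Since $\sum p_i^2\ge1/u$, we have $\sum p_i\xi_i\le1$. This proves the first bound in part 3 if every $\xi_i\ge\frac12$. If some $\xi_i<\frac12$, then
$$\sum_lp_l\max(\xi_l,\tfrac12)\le\tfrac12+(1-p_i)\frac u{u-1}=\tfrac12+\xi_i<1 .$$

For the second bound, let $f(p)=p(1-p)^2$. Subtracting its tangent at $1/u$ leaves $(p-\frac1u)^2(p+\frac2u-2)$, which is nonpositive on $[0,1]$. Hence $\sum f(p_i)\le uf(1/u)$, which says that $\sum p_i\xi_i^2\le1$. ∎

Next we bound $E[M_AW_k]$. For $x\in A$, define its excess
$$e_x=\sum_{y\in A}\|x-y\|^2-2\omega .$$
Then $e_x\ge-\omega$, and $\sum_{x\in A}e_x=0$ by Lemma 2.1. Call $x$ *inner* if $e_x\le0$ and *outer* otherwise. For outer $x$, let $r_x=\sum_{y\text{ inner}}\|x-y\|^2>0$. For $T,W\ge0$, set
$$h_x(T,W)=\begin{cases}e_xT&\text{if $x$ is inner,}\\[4pt] e_x\cdot\dfrac{2TW}{2W+r_xT}&\text{if $x$ is outer,}\end{cases}$$
reading $0/0$ as $0$. Each $h_x$ is concave and nondecreasing in $W$.

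**Lemma 3.2.** *For any nonempty set of centers, $\sum_{x\in A}D(x)^2h_x(T,W)\le2\omega W$.*

*Proof.* We may assume that $T,W>0$ and that outer points exist, since otherwise no term is positive. Let $b=\sum_{x\text{ outer}}e_x=\sum_{y\text{ inner}}|e_y|$. For outer $x$ and inner $y$ we have $D(x)\le D(y)+\|x-y\|$, so Cauchy–Schwarz gives
$$D(x)^2h_x(T,W)=\frac{e_xD(x)^2}{1/T+r_x/(2W)}\le e_x\Big(TD(y)^2+\frac{2W}{r_x}\|x-y\|^2\Big).$$
Average over inner $y$ with weights $|e_y|/b$, and use $|e_y|\le\omega$ in the second term. This yields
$$D(x)^2h_x(T,W)\le\frac{e_x}b\Big(T\sum_{y\text{ inner}}|e_y|D(y)^2+2\omega W\Big).$$
After summing over outer $x$, the first term cancels the contribution of the inner points. ∎

**Lemma 3.3.** $E[M_AW_k]\le(2S(z)+5)\,\omega$.

*Proof.* Write $v_t=\phi_t(A)$ and $\gamma_t=W_t/\phi_t\le\delta_t\le1$. Let $\tau$ be the index of the first center in $A$, or $\infty$ if there is none. Draw $t+1$ falls in $A$ with probability $v_t/\phi_t$, so Lemma 3.1 gives the first inequality in
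$$E[M_AW_k]\le E\sum_{t=\tau}^{k-1}\gamma_tv_t\le5\omega+E\sum_{t=\tau}^{k-1}\gamma_tv_{t+1}.\tag{1}$$
The second uses $\sum_{t\ge\tau}\gamma_t(v_t-v_{t+1})\le v_\tau$ and Lemma 2.1.

Let $T_t=\sum_{s=t}^{k-1}\delta_s$, and let $\tau_t$ be the index of the first center in $A$ after $c_t$. Conditioned on the first $t$ centers, define
$$F_t=E\sum_{s=t}^{k-1}\gamma_sv_{s+1},\qquad G_t=E\sum_{s=\tau_t}^{k-1}\gamma_sv_{s+1}.$$
Since $\gamma_sv_{s+1}\le W_sv_s/\phi_s$, we have
$$F_t-G_t\le E\big[W_{\tau_t-1}\mathbf 1\{\tau_t\le k\}\big]\le W_t.\tag{2}$$
For the last step, freeze $W$ at its value just before draw $\tau_t$. The frozen process is a supermartingale by the conditional form of Lemma 3.1(3).

We prove two claims by backward induction on $t$:

- (a) $G_t\le2\omega T_t$.
- (b) $F_t\le2\omega T_t+h_x(T_t,W_t)$ whenever $x\in A$ is among the first $t$ centers.

At $t=k$ both sides of each claim vanish. Suppose they hold at $t+1$.

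For (a), apply (b) at $t+1$ if the next center is in $A$, and (a) at $t+1$ otherwise. Lemmas 3.1(2) and 3.2 give
$$G_t\le2\omega T_{t+1}+\sum_{x\in A}\frac{D(x)^2}{\phi_t}h_x(T_{t+1},W_t)\le2\omega(T_{t+1}+\gamma_t)\le2\omega T_t .$$

For (b), the cost of $A$ stays at most $2\omega+e_x$ once $x$ is a center. Thus
$$F_t\le(2\omega+e_x)T_t,\tag{3}$$
which settles the case of inner $x$. Let $x$ be outer, and put $h=h_x(T_t,W_t)$ and $h'=h_x(T_{t+1},W_t)$. If $h\ge W_t$, then (b) follows from (a) and (2). Assume then that $h<W_t$.

Let $q$ be the probability that $c_{t+1}$ is an inner point of $A$, and let $q_0=r_x/\phi_t$. Because $x$ is a center, $q\le q_0$ and
$$v_t\le2\omega+e_x-(q_0-q)\phi_t .$$
If $c_{t+1}$ is inner, then $v_{t+1}\le2\omega$ and $F_{t+1}\le2\omega T_{t+1}$. On the complementary event, $W_{t+1}$ has conditional mean at most $W_t$. There we use $v_{t+1}\le v_t$, claim (b) for the same $x$, and Jensen's inequality. Together these give
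$$F_t\le2\omega T_t+(1-q)\big(h'+\gamma_te_x-(q_0-q)W_t\big).\tag{4}$$
With $\beta=r_x/(2W_t)$ we have $h=e_xT_t/(1+\beta T_t)$ and $q_0=2\beta\gamma_t$. Therefore
$$h-h'=\frac{e_x\delta_t}{(1+\beta T_t)(1+\beta T_{t+1})}\ge e_x\gamma_t\frac{1-\beta T_t}{1+\beta T_t}=\gamma_te_x-q_0h .$$
Since $W_t>h$, the last factor in (4) is at most $(1+q_0)h-(q_0-q)h=(1+q)h$. As $(1-q)(1+q)\le1$, claim (b) follows.

It remains to bound the last sum in (1). If $c_1\notin A$, its conditional expectation is $G_1\le2\omega S(z)$. If $c_1\in A$, then $c_1$ is uniform in $A$, and averaging (3) gives the same bound. ∎

We must still pay for the part of the price above the cap. The idea is that $k$ draws are forced to revisit the clusters of a coarser clustering several times, and each revisit is unlikely while the price is high. We count such a revisit jointly with a wasted draw in $A$. This keeps the bound proportional to $\omega$, which may be far smaller than $g$.

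**Lemma 3.4.** $E[M_AW_k^2]\le2400\,g\,S(z)^2\,\omega$.

*Proof.* Let $i\ge4$ attain $g=a_i/i$, and take an optimal $(k-i)$-clustering. Let $\mathcal P$ be the partition of $\mathcal X$ into $A$ and the nonempty sets $B\setminus A$, where $B$ ranges over that clustering. Then
$$|\mathcal P|\le k-i+1,\qquad\sum_{P\in\mathcal P}\omega(P)\le\omega+a_i\le2a_i .$$

Call a draw *ordinary* unless it is the first draw in $A$. A part is *open* once it has received an ordinary draw. A *repeat* is an ordinary draw in $A$, and a *collision* is a draw in a part that is already open. There are $M_A$ repeats and at least $(k-1)-|\mathcal P|\ge i-2$ collisions. The first draw is neither.

Let $I_s$ indicate that draw $s+1$ is a repeat, and let $J_t$ indicate that draw $t+1$ is a collision. Then
$$(i-3)M_A\le\sum_{s\ne t}I_sJ_t,\qquad 1\le s,t<k.\tag{5}$$

For $t\ge0$, let $Y_t$ equal $5\omega$ while $A$ is uncovered, and $\phi_t(A)$ afterwards. Let $Z_t(P)$ equal $20\omega(P)$ until $P$ is open, and $\phi_t(P)$ afterwards. Put $Z_t=\sum_PZ_t(P)$. Given the first $t\ge1$ centers, the next draw is a repeat with probability at most $Y_t/\phi_t$, and a collision with probability at most $Z_t/\phi_t$.

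We need three supermartingales.

*The product $Y_tZ_t$.* Condition on the past and on the part that receives the next draw. By Lemma 2.1, neither $Y$ nor $Z$ increases in expectation. The conditioning also determines whether the draw is ordinary. If it is, then $Y$ cannot increase at all. If it is not, then $Z$ cannot. Hence $E[Y_tZ_t]\le Y_0Z_0\le200\,\omega a_i$.

*The product $Y_tW_t$.* Given a draw in $A$, the factor $W$ cannot increase and $Y$ does not increase in expectation. Given a draw outside $A$, the roles are reversed.

*The product $Z_tW_t$.* Consider one part $P$. If the next draw cannot open $P$, then $Z_t(P)$ cannot increase, and Lemma 3.1 suffices. Otherwise, Lemmas 2.1 and 3.1 give, conditioned on the past,
$$\begin{aligned}E[Z_{t+1}(P)W_{t+1}]&\le20\omega(P)\,E\big[W_{t+1}\mathbf 1\{c_{t+1}\notin P\}\big]+5\omega(P)\cdot2W_t\Pr[c_{t+1}\in P]\\&\le20\omega(P)\,E[\max(W_{t+1},W_t/2)]\\&\le Z_t(P)W_t .\end{aligned}$$

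We now bound each term of (5), working backwards in time. For $s<t$,
$$\begin{aligned}E[I_sJ_tW_k^2]&\le4E[I_sJ_tW_t^2]\le4\delta_tE[I_sZ_tW_t]\le4\delta_tE[I_sZ_{s+1}W_{s+1}]\\&\le4\delta_tE[I_sZ_sW_s]\le4\delta_s\delta_tE[Y_sZ_s].\end{aligned}$$
The fourth inequality holds because, given a draw in $A$, the factor $W$ cannot increase and $Z$ does not increase in expectation. For $t<s$,
$$\begin{aligned}E[I_sJ_tW_k^2]&\le E[I_sJ_tW_s^2]\le\delta_sE[J_tY_sW_s]\le\delta_sE[J_tY_{t+1}W_{t+1}]\\&\le2\delta_sE[J_tY_tW_t]\le2\delta_s\delta_tE[Y_tZ_t].\end{aligned}$$
Here the fourth inequality holds because a collision is ordinary, so it cannot increase $Y$, and $W$ at most doubles.

Since $\sum_{s<t}\delta_s\delta_t\le S(z)^2/2$, we obtain
$$(i-3)E[M_AW_k^2]\le3S(z)^2\cdot200\,\omega a_i .$$
The lemma follows from $i-3\ge i/4$. ∎

The effective number of clusters enters through the following estimate.

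**Lemma 3.5.** *For $\zeta\ge1$, we have $S(\zeta g)\le\ln\kappa_k+2\ln\zeta+3$.*

*Proof.* Let $f(x)=\min(\zeta/\Delta,\ 1/x,\ \zeta m/x^2)$. We check that $\delta_{k-u}\le f(u-1)$ for $2\le u<k$.

- The bound $1/(u-1)$ holds by definition.
- The bound $\zeta/\Delta$ is trivial if $\Delta=1$, and otherwise follows from $a_u\ge a_0$.
- The bound $\zeta m/(u-1)^2$ follows from the definition of $m$ if $u\ge4$, and from $m\ge4$ if $u\le3$.

Since $f$ is nonincreasing and $\delta_{k-1}\le1$, we get $S(\zeta g)\le1+\int_0^\infty f$. Splitting the integral at $\Delta/\zeta$ and $\zeta m$ bounds it by $2+\ln(\zeta^2m/\Delta)$. ∎

*Proof of Theorem 3.1.* By Lemma 2.1, the clusters covered after $k$ draws have expected total cost at most $5\,\mathrm{OPT}_k$. The remaining clusters cost $\sum_AM_AL$, where $L$ is their average cost, or $0$ if there are none. Whenever $M_A>0$, this $L$ equals the quantity $L_k$ defined for $A$. For any $z_0>0$,
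$$L\le\min(L,z_0)+\int_{z_0}^\infty\frac{\min(L,z)^2}{z^2}\,dz .$$
Multiply by $M_A$, apply Lemmas 3.3 and 3.4, and sum over $A$. This gives
$$\rho_k\le10+2S(z_0)+2400\,g\int_{z_0}^\infty\frac{S(z)^2}{z^2}\,dz.\tag{6}$$

Put $\lambda=\ln\kappa_k$ and choose $z_0=\zeta_0g$ with $\zeta_0=600(\lambda+30)^2$. Let
$$\sigma=\lambda+2\ln\zeta_0+3\le\lambda+4\ln(\lambda+30)+15.8 .$$
By Lemma 3.5, $S(z_0e^x)\le\sigma+2x$ for $x\ge0$. The last term of (6) is therefore at most
$$\frac{2400}{\zeta_0}\int_0^\infty(\sigma+2x)^2e^{-x}dx=\frac{4(\sigma^2+4\sigma+8)}{(\lambda+30)^2}\le\frac{4(\sigma+3)^2}{(\lambda+30)^2}.$$
From $\ln(\lambda+30)\le\ln30+\lambda/30$ we get $\sigma+3\le1.14(\lambda+30)$, so this is at most $5.2$. Hence $\rho_k\le2\sigma+15.2$, which implies the theorem. ∎

Finally, we show that $\kappa_k$ is rarely large. The argument uses only that the optimal costs are positive and nonincreasing.

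**Lemma 3.6.** *For $\Lambda\ge1$, at most $80K(\log_2\Lambda+5)/\Lambda$ values $k\le K$ have $\kappa_k>\Lambda$.*

*Proof.* Consider such a $k$, which must be at least 5. Write $\Delta_k$ for its value of $\Delta$, and put $Q_k=g\Delta_k=\max(g,\mathrm{OPT}_k)$. For $4\le v<k$,
$$\mathrm{OPT}_{k-v}\ge Q_k\qquad\text{and}\qquad\mathrm{OPT}_{k-v}\ge Q_k\,v/\Delta_k.\tag{7}$$
Let $u$ attain $m$. Then
$$\Lambda<\kappa_k=\Big(\frac u{\Delta_k}\Big)^2\frac{Q_k}{a_u}\le\frac{a_u}{Q_k}.\tag{8}$$
Assign to $k$ the *type* $(b,s)$, where $b=\lfloor\log_2Q_k\rfloor$ and $s=\lfloor\log_2(a_u/Q_k)\rfloor$. By (8), $s\ge s_0:=\lfloor\log_2\Lambda\rfloor$.

Let $n_{b,s}$ count the indices $t\le K$ with $2^b\le\mathrm{OPT}_t<2^{b+s+2}$. By (7) these include $k-u,\dots,k-4$, so $n_{b,s}\ge u-3\ge u/4$. Now (8) gives
$$1\le\Delta_k<\Delta^*:=\frac{4n_{b,s}}{\sqrt{2^s\Lambda}} .$$

Suppose $k'\le k-4$ has the same type as $k$. By (7),
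$$Q_k\frac{k-k'}{\Delta_k}\le\mathrm{OPT}_{k'}\le Q_{k'}<2Q_k,$$
so $k-k'<2\Delta^*$. A type that occurs therefore has at most $\max(4,2\Delta^*+1)\le4\Delta^*$ members.

For fixed $s$, each index $t$ is counted by $n_{b,s}$ for exactly $s+2$ values of $b$. Summing over all types bounds the count by
$$\frac{16K}{\sqrt\Lambda}\sum_{s\ge s_0}(s+2)2^{-s/2}=\frac{16K}{\sqrt\Lambda}\,(2+\sqrt2)(s_0+3+\sqrt2)\,2^{-s_0/2}.$$
Substituting $2^{-s_0/2}\le\sqrt{2/\Lambda}$ completes the proof. ∎

*Proof of Theorem 1.1.* Let $N=K/j$ and $\Lambda=CN\ln(3N)$. If $C$ is a large enough absolute constant, Lemma 3.6 shows that fewer than $j$ values $k\le K$ have $\kappa_k>\Lambda$. For all the others, Theorem 3.1 gives $\rho_k\le2\ln N+10\ln\ln(3N)+O(1)$.

For the average, Lemma 3.6 gives
$$\frac1K\sum_{k\le K}\ln\kappa_k\le\ln1024+\int_{1024}^\infty\frac{80(\log_2\Lambda+5)}{\Lambda^2}\,d\Lambda<8.3 .$$
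The bound of Theorem 3.1 is increasing and concave in $\ln\kappa_k$. So the average of $\rho_k$ is at most $16.6+8\ln38.3+47<93$. ∎

## 4 A matching lower bound

We now show that the leading term of Theorem 1.1 cannot be lowered. We use Reddy's reservoir instance [12], a relative of the example in [2], with its distances tuned so that $j$ consecutive values of $k$ are hard.

**Theorem 4.1.** *If $K\ge20j$, there is a data set on which at least $j$ of the ratios $\rho_1,\dots,\rho_K$ are at least $2\ln(K/j)-2\ln\ln(K/j)-3$.*

*Proof.* Let $p=K-j$ and $\lambda=\ln(K/j)$, and let $n$ be large. Choose orthonormal vectors $x_1,\dots,x_n,y_0,\dots,y_p$. The data consist of $n$ *reservoir* points $x_i/\sqrt n$ and $p$ *isolated* points
$$\sqrt{1/j}\;y_l+\sqrt{1/j-1/n}\;y_0,\qquad1\le l\le p.$$
Two reservoir points are at squared distance $2/n$, and every other pair is at squared distance $2/j$.

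For each of the $j$ values $p<k\le K$, we have $\mathrm{OPT}_k\le1$ and $\phi_k\ge\phi_K$. It is therefore enough to bound $E[\phi_K]$ from below.

As $n\to\infty$, the first $K$ draws converge to the following process. The first center lies in the reservoir, whose cost then stays equal to 2. While $u$ isolated points remain unchosen, each draw returns to the reservoir with probability $j/(j+u)$. If $U$ isolated points remain after $K$ draws, the final cost is $2+2U/j$, and counting draws shows that there have been $U+j-1$ returns.

Let $u_0=\lceil2j\lambda\rceil$, so that $u_0+1\le3j\lambda\le p$. Run the limiting process indefinitely, and let $R$ count the returns made while more than $u_0$ isolated points remain. Either $U>u_0$, or all of these returns occur within the first $K$ draws. In both cases,
$$U\ge\min(R,u_0)-(j-1).$$

The variable $R$ is a sum of independent geometric variables, one for each $u_0<u\le p$, with means $j/u$ and variances $j/u+j^2/u^2$. Hence
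$$E[R]=j(H_p-H_{u_0})\le j\lambda,\qquad\operatorname{Var}R\le j\lambda+j^2/u_0\le2j\lambda .$$
The inequality $\max(x-a,0)\le x^2/(4a)$, with $x=R-E[R]$ and $a=u_0-E[R]\ge j\lambda$, gives $E[\min(R,u_0)]\ge E[R]-\frac12$. Therefore
$$2+\frac2jE[U]\ge2(H_p-H_{u_0})\ge2\ln\frac{p+1}{u_0+1}\ge2\ln\frac{0.95K}{3j\lambda}>2\lambda-2\ln\lambda-2.4 .$$
Taking $n$ large enough proves the theorem. ∎

## 5 Generalizations

Apart from the value of the leading constant, the result does not depend on Euclidean geometry. Consider data in a finite metric space, with cost $\sum_xD(x)^\ell$ for some $\ell\ge1$, and draw centers with probabilities proportional to $D^\ell$. The case $\ell=1$ is k-median. Define $\omega$, $\mathrm{OPT}_k$, $\rho_k$ and $\kappa_k$ using this cost.

**Theorem 5.1.** *For $D^\ell$ seeding, $\rho_k=O\big(4^\ell(\ell+\ln\kappa_k)\big)$. The $j$-th largest of $\rho_1,\dots,\rho_K$ is $O\big(4^\ell(\ell+\ln(K/j))\big)$, and their average is $O(4^\ell\ell)$.*

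*Proof.* Let $\alpha=4^\ell$. By [2, Section 5], a uniform or $D^\ell$-weighted center from a set $P$ leaves $P$ with expected cost at most $\alpha\,\omega(P)$. The statement there concerns optimal clusters, but its proof applies to any set. The same section gives $\rho_k\le\alpha(\ln k+2)$, which handles $k\le4$.

Lemmas 3.1, 3.5 and 3.6 use no geometry. In Lemma 3.4, replace the constants 5 and 20 by $\alpha$ and $4\alpha$. The constant 2400 then becomes $96\alpha^2$. In place of Lemma 3.3, the first inequality of (1) and the supermartingale $Y_t$ give
$$E[M_AW_k]\le\sum_t\delta_tE[Y_t]\le\alpha\,\omega S(z).$$
Thus (6) becomes
$$\rho_k\le\alpha\big(1+S(z_0)\big)+96\alpha^2g\int_{z_0}^\infty\frac{S(z)^2}{z^2}\,dz .$$
Take $z_0=\alpha(\ell+\ln\kappa_k)^2g$. By Lemma 3.5, $S(z_0)=O(\ell+\ln\kappa_k)$ and the last term is $O(\alpha)$. This proves the first claim. The other two follow from Lemma 3.6 as before. ∎

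## 6 Conclusion and future work

On every data set, k-means++ has a constant expected ratio for most values of $k$. The fraction of values $k\le K$ with ratio above $t$ is at most $e^{-t/2}$ times a polynomial in $t$, and the exponent $1/2$ is optimal.

Our upper and lower bounds still differ by a term of order $\ln\ln(K/j)$. The constant 93 is probably far from the truth, and we do not know the largest possible average ratio. We also do not know whether the greedy variant of k-means++, whose worst case is larger [7], has a similar guarantee for most $k$.
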